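# Two-stage stochastic assignment: the approximation threshold for every number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage stochastic assignment problem, a perfect matching of a bipartite graph is chosen in two steps, before and after one of $r$ given scenarios is revealed. Edge weights are nonnegative and the expected weight is to be maximized. An algorithm of Escoffier, Gourvès, Monnot and Spanjaard guarantees the ratio $r/(2r-1)$ by comparing a matching fixed in advance with an entirely postponed decision. We show that this is best possible unless **P** = **NP**. For every fixed $r\ge2$ and $\varepsilon>0$, achieving $r/(2r-1)+\varepsilon$ is **NP**-hard, even with maximum degree 3, equiprobable scenarios and weights in $\{0,1\}$. The same number is the worst-case ratio between the optimum and the natural linear relaxation. We also show that, unless **P** = **NP**, the version in which matchings need not be perfect has no polynomial time approximation scheme, even for two scenarios and bipartite graphs of maximum degree 3.

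*Key words:* Stochastic programming, Assignment, Perfect matching, Hardness of approximation, Network flows

## 1 Introduction

In two-stage stochastic optimization, part of a solution is fixed while only a probability distribution on the future is known, and the rest is chosen once the outcome is observed. Two policies are always at hand. One settles the whole solution in advance, and the other postpones every choice. A good policy should normally commit to some decisions while leaving room for the others to adapt. This article studies whether such a compromise can be found efficiently for the assignment problem.

An instance consists of a graph $G$, of $r$ scenarios with probabilities $p_1,\ldots,p_r$, and of *nonnegative* edge weights $w_0,w_1,\ldots,w_r$. The function $w_0$ applies in the first stage, and $w_s$ applies in the second stage under scenario $s$. In 2-Stage max Mat, a solution is a tuple of edge sets $(E_0,\ldots,E_r)$ such that, for each $s\ge1$, the sets $E_0$ and $E_s$ are disjoint and their union is a matching. One maximizes

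$$val(E_0,\ldots,E_r)=w_0(E_0)+\sum_{s=1}^r p_s\,w_s(E_s).$$

We call 2-Stage max Assign the problem in which $G$ is bipartite, not necessarily complete, and each $E_0\cup E_s$ must be a *perfect* matching. For instance, some tasks are given to qualified workers today, and all the other tasks must still find a qualified worker tomorrow. A $\rho$-approximation is a polynomial time algorithm which, on every feasible instance, finds a solution worth at least $\rho$ times the optimum.

### 1.1 Related work

Kong and Schaefer [11] introduce 2-Stage max Mat, prove it **NP**-hard and give a $1/2$-approximation. Escoffier, Gourvès, Monnot and Spanjaard [5] raise the ratio to $r/(2r-1)$ with an algorithm, `2StageApx`, that applies to a broad class of polynomial problems, assignment included. For 2-Stage max Mat in bipartite graphs of maximum degree $\Delta$, they also obtain $\Delta/(2\Delta-1)$. Their **APX**-completeness proofs use an unbounded number of scenarios. They leave open the complexity for fixed $r$, and they expect that $r/(2r-1)$ can be improved for the matching and spanning tree problems that they study.

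Zhou, Gu, Du and Sun [16] confirm this expectation for matroids, and hence for spanning trees. They achieve $r/(2r-2)$ for $r\ge2$, which means an exact algorithm for two scenarios. They also prove that there is no approximation scheme for three scenarios, and no ratio above $4/5$ for binary matroids with unbounded $r$, unless **P** = **NP**.

Pollner, Saberi and Wikum [14] consider bipartite matchings in which each vertex on one side is present in only one stage. They obtain the ratio $2\sqrt2-2$, which equals the integrality gap of their relaxation. Their matchings need not be perfect.

Katriel, Kenyon-Mathieu and Upfal [10] study two-stage bipartite matching with costs to be minimized. Approximation ratios do not carry over from that objective to ours. A neighbouring subject is multistage matching, where one seeks similar perfect matchings in a sequence of graphs. Bampis, Escoffier, Lampis and Paschos [3] and Chimani, Troost and Wiedera [4] give hardness results in that model, and [4] shows **NP**-hardness for two very restricted graphs. We know of no earlier work on the best possible ratio for 2-Stage max Assign.

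### 1.2 Contribution and organization of the article

We ask whether $r/(2r-1)$ can still be beaten when every vertex has to be matched. The answer is negative for each $r\ge2$, unless **P** = **NP**. This holds even with maximum degree 3, equiprobable scenarios and weights in $\{0,1\}$ (Theorem 7). Thus the threshold is $2/3$ for two scenarios, where the spanning tree problem is polynomial. It is $1/2$ when $r$ is part of the input.

The difficulty is that all scenarios share one graph and that weights are nonnegative. To keep a scenario away from an edge, one would normally give large weights to the alternatives, and this destroys the gap. We proceed instead in two steps.

In Section 3, after some preliminary remarks in Section 2, we show that it is hard to *concentrate* a single-commodity flow. In the networks that we build, every route meets $L$ marked vertices. Either a flow saturating all inputs also saturates every marked vertex that it uses, or, in every flow, an average route meets at most two marked vertices with a non-negligible load.

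In Section 4, we replace each marked vertex by a gadget whose reward per unit of flow is proportional to $2r-1$ when it is saturated, and to little more than $r$ when it is lightly loaded. This gives the threshold. It also shows that 2-Stage max Mat has no approximation scheme for any fixed $r\ge2$ in bipartite graphs of maximum degree 3, unless **P** = **NP** (Theorem 9). This answers the question of [5] on fixed $r$ for matchings.

Section 5 determines the integrality gap of the linear relaxation, and Section 6 lists open problems.

## 2 Preliminary remarks

Algorithm `2StageApx` of [5] returns the better of two solutions.

- Solution $S^1$ uses in all scenarios one perfect matching of maximum weight for $w^1(e)=\max\{w_0(e),\sum_sp_sw_s(e)\}$. Each edge is taken in the stage that attains this maximum.
- Solution $S^2$ has $E_0=\emptyset$ and takes a best perfect matching in each scenario.

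Let $opt$ be the optimal value of an instance of 2-Stage max Assign. Let $lp\ge opt$ be the maximum of $w_0\cdot x+\sum_sp_s\,w_s\cdot y^s$ over nonnegative edge vectors $x,y^1,\ldots,y^r$ such that each $x+y^s$ sums to 1 at every vertex.

*Claim 1. Algorithm* `2StageApx` *returns a solution of value at least $\frac r{2r-1}\,lp$.*

This is the argument of [5, Theorem 6], applied to an optimal fractional solution. As $G$ is bipartite, $x+y^s$ is a convex combination of perfect matchings. Hence $val(S^1)\ge w_0\cdot x+p_s\,w_s\cdot y^s$ for every $s$, and $val(S^2)\ge\sum_sp_s\,w_s\cdot y^s$. Summing gives $r\,val(S^1)+(r-1)\,val(S^2)\ge r\cdot lp$.

*Claim 2. 2-Stage max Assign is polynomial in graphs of maximum degree 2.*

Each component has at most two perfect matchings, and these are disjoint. So either $E_0$ avoids the component, or all scenarios use the same matching on it. Running `2StageApx` on each component is therefore optimal.

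*Claim 3. Suppose that the weights are bounded integers and that each edge has a nonzero weight in at most one of $w_0,\ldots,w_r$. Then subdividing edges yields an instance of 2-Stage max Assign with weights in $\{0,1\}$ and the same optimum.*

In such an instance, $opt$ is the maximum of $w_0(M_1\cap\cdots\cap M_r)+\sum_sp_sw_s(M_s)$ over perfect matchings $M_1,\ldots,M_r$. Indeed, it is best to let $E_0$ consist of the common edges with $w_0>0$. Replace each edge with $w_i(e)=k\ge2$ by a path of $2k-1$ edges. Give its $k$ edges in odd position weight 1 in $w_i$, and let all other weights on the path be 0. The graph stays bipartite. A perfect matching takes all of these $k$ edges or none, according to whether the corresponding old matching takes $e$. Thus the maximum is unchanged.

## 3 Hardness of concentrating a flow

### 3.1 Games in which small sets are also hard to satisfy

A *game* consists of a bipartite multigraph with left side $U$ and right side $V$, a set of labels for each side, and a set of allowed label pairs for each edge. An edge is *satisfied* if both of its ends are labeled and the pair is allowed. We use two published results.

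**(A)** (The PCP theorem [1,2] and parallel repetition [15], in the regular form of [6, Section 2].) For each $\sigma>0$, there are integers $d_1,d_2$ and a polynomial time algorithm that maps a 3SAT formula $\varphi$ to a game with a bounded number of labels, left degrees $d_1$ and right degrees $d_2$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\sigma$ of them.

**(B)** ([7]; see [8, Theorem 8.2].) For each $k$, one can construct in time polynomial in $k$ an 8-regular multigraph on $k^2$ vertices whose eigenvalues, except the largest, have absolute value at most $5\sqrt2<8$.

We need a bound proportional to the number of labels used, however few they are. We obtain it by composing the game with an expander, an idea taken from Moshkovitz's fortification [13].

**Lemma 1** *For each $\delta\in(0,1)$, there are an integer $D=D(\delta)$ and a polynomial time algorithm mapping $\varphi$ to a $D$-regular game, with $|U|=|V|$ and a bounded number of labels, such that:*

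*(i) If $\varphi$ is satisfiable, some labeling satisfies all edges.*

*(ii) Suppose that $\varphi$ is unsatisfiable, and give each vertex $x$ a list $A(x)$ of at most $\Lambda$ labels. Then the number of triples $(e,a,b)$ with $e=[u,v]$, $a\in A(u)$, $b\in A(v)$ and $(a,b)$ allowed by $e$ is at most $\delta D\Lambda\sum_{x\in U\cup V}|A(x)|$.*

PROOF. Apply (A) with $\sigma=\delta^2$. Replace each left vertex by $d_1$ copies, each right vertex by $d_2$ copies, and each edge by all the edges between the copies of its ends. The new game is $d$-regular, with $d=d_1d_2$, and has $k$ vertices on each side for some $k$. The bound $\sigma$ persists, as one sees by giving each old vertex the label of a random copy. Take $k$ disjoint copies of this game, so that each side has $n=k^2$ vertices. Let $Y$ be the resulting $n\times n$ matrix of edge multiplicities.

A fixed power of the graph in (B) gives a symmetric nonnegative integer $n\times n$ matrix $Q$, with constant row sum $q$, such that $\|Qy\|\le\delta q\|y\|$ for all $y\perp\mathbf 1$. We define a final game with the same right side and one left vertex per row of $Q$.

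For a row $x$, let $u_1(x),\ldots,u_q(x)$ list the old left vertices, with $u$ appearing $Q_{xu}$ times. A label of $x$ is a tuple $(a_1,\ldots,a_q)$ of old labels. For every $i$ and every old edge $e=[u_i(x),v]$, create an edge $[x,v]$ that allows $((a_1,\ldots,a_q),b)$ exactly when $e$ allows $(a_i,b)$.

This game has matrix $QY$, is regular of degree $D=qd$, and satisfies (i).

Assume that $\varphi$ is unsatisfiable. Given a labeling of the final game, let each old left vertex $u$ choose uniformly one of the $q$ pairs $(x,i)$ with $u_i(x)=u$, and take the $i$th coordinate of the label of $x$. The expected fraction of satisfied edges is unchanged. So every labeling of the final game satisfies at most $\delta^2Dn$ edges.

We claim that a labeling of only $S\subseteq U$ and $T\subseteq V$ satisfies at most $\delta Dt$ edges, where $t=|S|+|T|$. If $t\ge\delta n$, this follows from the preceding bound. Suppose that $t<\delta n$. For $y\perp\mathbf1$ we have $Yy\perp\mathbf 1$ and $\|Yy\|\le d\|y\|$, hence $\|QYy\|\le\delta D\|y\|$. The number of edges between $S$ and $T$ is therefore at most

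$$\frac{D|S||T|}n+\delta D\sqrt{|S||T|}\le\frac{Dt^2}{4n}+\frac{\delta Dt}2\le\delta Dt,$$

which proves the claim.

Finally, order each list. For $1\le i,j\le\Lambda$, apply the claim to the partial labeling that uses the $i$th label of each left list and the $j$th label of each right list, when they exist. Summing over $i$ and $j$ gives (ii). □

### 3.2 A recursive network

A *network* is an acyclic digraph with a capacity $c(x)\in(0,1]$ on each vertex. It has $\nu$ *inputs*, without entering arcs, and $\nu$ *outputs*, without leaving arcs. Both are numbered from 1 to $\nu$. Some vertices are *marked*. Inputs, outputs and marked vertices have capacity 1.

A *route* is a directed path from an input to an output. A *flow* $f$ gives nonnegative weights to the routes so that the *load* $f(x)$, that is, the total weight of the routes through $x$, is at most $c(x)$. The total weight of all routes is denoted by $|f|$, and $|f|\le\nu$. Given $\gamma>0$, a vertex is *heavy* if it is marked and $f(x)\ge\gamma$.

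Amplifying a gap by self-composition is a classical idea, used for instance for longest paths in [9]. Here each level uses a stronger game than the levels below it. As in Feige's multi-prover system [6], we then show that even two successes rarely occur together.

**Theorem 2** *Fix $L=2^h$ with $h\ge1$, and $\gamma\in(0,1]$. There are an integer $m$ and a polynomial time algorithm mapping $\varphi$ to a network with the following properties.*

*(i) The network has $O(\nu)$ vertices and arcs, and its directed paths have bounded length. Capacities are multiples of $1/m$. Inputs and outputs are unmarked, and every route contains exactly $L$ marked vertices.*

*(ii) If $\varphi$ is satisfiable, there is a flow with $|f|=\nu$, whose weights are multiples of $1/m$, in which every marked vertex has load 0 or 1.*

*(iii) If $\varphi$ is unsatisfiable, every flow satisfies $\sum_{x\text{ heavy}}f(x)\le2|f|$.*

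*The integer $m$ and the implied constants depend only on $L$ and $\gamma$.*

PROOF. Put $R_0=1$ and, for $j=1,\ldots,h$,

$$\delta_j=\frac{\gamma^2}{L^3R_{j-1}^2},\qquad D_j=D(\delta_j),\qquad R_j=D_jR_{j-1}^2.$$

Let $m=D_1\cdots D_h$. We build networks $N_0,\ldots,N_h$ and return the last one.

Network $N_0$ is a single marked vertex, which is both its input and its output. To build $N_j$, take the game that Lemma 1 gives for $\varphi$ and $\delta_j$. Below, $z$ ranges over $1,\ldots,\nu_{j-1}$, where $\nu_{j-1}$ is the number of inputs of $N_{j-1}$.

- For each $u\in U$ and each left label $a$, take a *left copy* $N(u,a)$ of $N_{j-1}$. For each $v\in V$ and each right label $b$, take a *right copy* $N(v,b)$. Copies keep their capacities and marks, and no other vertex is marked.
- The inputs of $N_j$ are new vertices $(u,z)$. For every $a$, an arc goes from $(u,z)$ to input $z$ of $N(u,a)$.
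- The outputs of $N_j$ are new vertices $(v,z)$. For every $b$, an arc goes from output $z$ of $N(v,b)$ to $(v,z)$.
- For each edge $e=[u,v]$, each pair $(a,b)$ allowed by $e$, and each $z$, add a *connector* $(e,a,b,z)$ of capacity $1/D_j$. It receives an arc from output $z$ of $N(u,a)$ and sends an arc to input $z$ of $N(v,b)$.

A route of $N_j$ consists of an input, a route of one left copy, a connector, a route of one right copy, and an output. We have $\nu_j=|U|\,\nu_{j-1}$, and the games have bounded degrees and label sets. Property (i) follows by induction, and the construction is polynomial because $h$ is fixed.

We also need the following locality property.

$(*)$ *In $N_j$, each vertex reaches at most $R_j$ outputs and is reached from at most $R_j$ inputs.*

It is clear for $j=0$. Consider an input $(u,z)$ of $N_j$, or a vertex of a left copy $N(u,a)$. By induction, the connectors that it reaches involve at most $R_{j-1}$ values of the last coordinate, since all left copies are identical. They involve at most $D_j$ right vertices. Each choice of these two leads to at most $R_{j-1}$ outputs, whatever the right label. This gives $R_j$ outputs at most. Any other vertex reaches at most $R_{j-1}$ outputs. The statement on inputs is symmetric.

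For (ii), we argue by induction that $N_j$ has such a flow with weights in multiples of $1/(D_1\cdots D_j)$. Let $(a_u),(b_v)$ satisfy all edges of the game. Put the flow of $N_{j-1}$ in each copy $N(u,a_u)$ and $N(v,b_v)$, where it saturates all inputs and outputs. Leave the other copies empty. Send one unit through each new input and output, and $1/D_j$ through each connector $(e,a_u,b_v,z)$. Flow is conserved because the game is $D_j$-regular. An integral path decomposition of the scaled flow gives the required weights.

For (iii), assume that $\varphi$ is unsatisfiable. We prove by induction that, for every flow $f$ of $N_j$,

$$\text{the routes with at least two heavy vertices have total weight at most }(2^j-1)\frac{|f|}{L^2}.\tag1$$

This is trivial for $j=0$. Let $j\ge1$ and write $R=R_{j-1}$. The restriction of $f$ to a copy is a flow of $N_{j-1}$, with unchanged loads. The values of these restrictions add up to $|f|$ over the left copies, and likewise over the right copies. By induction, the routes with two heavy vertices in the same copy weigh at most $2(2^{j-1}-1)|f|/L^2$.

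It remains to show that the routes with a heavy vertex in each of their two copies weigh at most $|f|/L^2$. For each $z$, define lists

$$\begin{aligned}A_z(u)&=\{a:\text{ some heavy vertex of }N(u,a)\text{ reaches output }z\text{ of this copy}\},\\A_z(v)&=\{b:\text{ input }z\text{ of }N(v,b)\text{ reaches some heavy vertex of this copy}\}.\end{aligned}$$

We first bound the length of a list. For each $a\in A_z(u)$, choose a heavy vertex as in the definition. The routes through it weigh at least $\gamma$, and different labels give disjoint sets of routes. Each of these routes starts at an input $(u,z')$ such that input $z'$ reaches output $z$ in $N_{j-1}$. By $(*)$, there are at most $R$ such inputs, each of capacity 1. Thus $|A_z(u)|\le R/\gamma$. Symmetrically, $|A_z(v)|\le R/\gamma$.

We next bound the total length of the lists. The loads of the marked vertices sum to $2^j|f|\le L|f|$, so there are at most $L|f|/\gamma$ heavy vertices. By $(*)$, each of them accounts for at most $R$ list entries. Hence

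$$\sum_z\sum_{x\in U\cup V}|A_z(x)|\le\frac{RL|f|}\gamma.$$

A route with a heavy vertex in both copies uses a connector $(e,a,b,z)$ with $e=[u,v]$, $a\in A_z(u)$ and $b\in A_z(v)$. Apply Lemma 1(ii) for each $z$, with $\Lambda=R/\gamma$. The total capacity of these connectors is at most

$$\frac1{D_j}\cdot\delta_jD_j\frac R\gamma\cdot\frac{RL|f|}\gamma=\frac{|f|}{L^2}.$$

This proves (1).

In $N_h$, the routes with at most one heavy vertex contribute at most $|f|$ to $\sum_{x\text{ heavy}}f(x)$. By (1), the other routes weigh at most $|f|/L$, and each has at most $L$ heavy vertices. Property (iii) follows. □

## 4 Computational complexity

### 4.1 A gadget that rewards concentration

A *gadget* of length $K$ and width $m$ has layers $0,\ldots,K$, each with $m$ vertices. For each $i=1,\ldots,K$ and each *color* $s=1,\ldots,r$, it has $m$ arcs of color $s$, forming a bijection from layer $i-1$ to layer $i$. Parallel arcs are permitted. The arcs of any one color thus form $m$ disjoint paths that cover the gadget.

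The next lemma is a version of the familiar fact that small sets in a random regular graph are almost as sparse as forests.

**Lemma 3** *Let $\theta=1/(K+1)$ and $\beta=(9(K+1)2^r)^{-(K+1)}$. For every $m\ge1$, there is a gadget in which every set $X$ of at most $\beta m$ vertices spans at most $(1+\theta)|X|$ arcs.*

PROOF. Choose the $rK$ bijections independently and uniformly. Fix $X$ with $1\le|X|=k\le\beta m$. An arc is specified by its tail and its color, and at most $rk$ arcs have their tail in $X$. Any $t$ of them all have their head in $X$ with probability at most $(k/m)^t$. So $X$ violates the statement with probability at most $2^{rk}(k/m)^{(1+\theta)k}$.

There are at most $(3(K+1)m/k)^k$ sets of size $k$. The probability of any violation is therefore at most

$$\sum_{k\ge1}\left(3(K+1)2^r\beta^\theta\right)^k=\sum_{k\ge1}3^{-k}<1.\qquad\square$$

For $s=1,\ldots,r$, let $\mathcal P_s$ be a set of $t_s$ vertex-disjoint paths from layer 0 to layer $K$. These paths may use arcs of any color. Let $T$ be the set of vertices outside layer 0 that are visited by all of $\mathcal P_1,\ldots,\mathcal P_r$. Let $\alpha_s$ be the number of arcs of color $s$ in $\mathcal P_s$. The *gain* of the gadget is

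$$g=(r-1)|T|+\sum_{s=1}^r\alpha_s.$$

If each $\mathcal P_s$ consists of all $m$ paths of color $s$, then $g=(2r-1)Km$. With few paths, the two terms of the gain compete.

**Lemma 4** *Let $\gamma=\beta/(r(K+1))$. In a gadget given by Lemma 3,*

$$g\le(K+2)\sum_{s=1}^rt_s+(r-1)K\sum_{s:\,t_s\ge\gamma m}t_s.\tag2$$

PROOF. For every $s$, we have $\alpha_s\le Kt_s$ and $|T|\le Kt_s$. This proves (2) if some $t_s$ is at least $\gamma m$.

Otherwise, let $X$ be the set of all visited vertices. Each vertex of $T$ is visited $r$ times, so

$$|X|+(r-1)|T|\le(K+1)\sum_st_s\le\beta m.$$

The arcs counted by $\alpha_1,\ldots,\alpha_r$ are distinct and lie inside $X$. Lemma 3 gives $\sum_s\alpha_s\le(1+\theta)|X|$. Consequently,

$$g\le(1+\theta)\big(|X|+(r-1)|T|\big)\le(K+2)\sum_st_s.\qquad\square$$

Note that $\gamma$ does not depend on $m$.

### 4.2 From disjoint paths to matchings

Let $H$ be an acyclic digraph in which every directed path has at most $\ell$ vertices. Suppose that it has equally many designated *sources*, without entering arcs, and *sinks*, without leaving arcs, all distinct. Its other vertices are called *inner*. Suppose also that $H$ contains disjoint gadgets, made of inner vertices, which can be entered only at layer 0 and left only at layer $K$.

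A *linkage* is a set of vertex-disjoint paths from sources to sinks. It is *full* if it uses every source. The gain of $r$ linkages is the sum of the gains of all gadgets.

We build an instance $I(H)$ by two classical transformations (see [12] for background). First, define a bipartite multigraph $G_0$.

- Each non-sink $x$ gives a vertex $x^+$, and each non-source $x$ gives a vertex $x^-$.
- Each arc from $x$ to $y$ gives an edge $[x^+,y^-]$. Let $F_s$ be the set of edges coming from arcs of color $s$.
- Each inner vertex $x$ gives two more vertices $x',x''$ and the path $x^-,x',x'',x^+$. Let $F_0$ be the set of edges $[x',x'']$ for which $x$ is a gadget vertex outside layer 0.

The vertices $x^+$ and $x'$ form one side of $G_0$.

Second, replace each vertex $v$ of degree $k\ge2$ by a path $v_1,\bar v_1,v_2,\ldots,\bar v_{k-1},v_k$, and attach the $i$th edge of $v$ to $v_i$. The resulting graph $G$ is simple and bipartite, has maximum degree at most 3, and has size linear in that of $H$. Every perfect matching of $G_0$ extends to one of $G$.

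Finally, set $p_s=1/r$. Let $w_0=r-1$ on $F_0$, let $w_s=r$ on $F_s$ for $s\ge1$, and let all other weights be 0. Thus

$$val(E_0,\ldots,E_r)=(r-1)|E_0\cap F_0|+\sum_{s=1}^r|E_s\cap F_s|.\tag3$$

**Lemma 5** *(i) Any $r$ full linkages yield a solution of 2-Stage max Assign on $I(H)$ whose value equals their gain.*

*(ii) Consider a solution of 2-Stage max Mat on $I(H)$ in which $E_0\cup E_s$ leaves $\mu_s$ vertices unmatched. Then there are $r$ linkages whose gain is at least $val(E_0,\ldots,E_r)-4r\ell\sum_s\mu_s$.*

PROOF. For (i), let $\mathcal P$ be a full linkage. Take the edges of its arcs, the edge $[x',x'']$ for each visited inner vertex, and the edges $[x^-,x']$ and $[x'',x^+]$ for each unvisited one. This is a perfect matching of $G_0$. Call $M(\mathcal P)$ its extension to $G$. Now set $E_0=F_0\cap\bigcap_sM(\mathcal P_s)$ and $E_s=M(\mathcal P_s)\setminus E_0$, and use (3).

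For (ii), let $M$ be a matching of $G$ that leaves $\mu$ vertices unmatched. Let $X$ be the set of edges of $G_0$ that belong to $M$. On the path replacing a vertex $v$, the number of unmatched $v_i$ minus the number of unmatched $\bar v_i$ equals $1-\deg_X(v)$. Hence

$$\sum_{v\in V(G_0)}|\deg_X(v)-1|\le\mu.\tag4$$

Call an arc of $H$ *selected* if its edge is in $X$. Call a vertex of $H$ *good* if all the vertices that it gives in $G_0$ have degree 1 in $X$, and *bad* otherwise. By (4), there are at most $\mu$ bad vertices, and at most $2\mu+\mu=3\mu$ selected arcs are incident to them.

A good source or sink meets exactly one selected arc. A good inner vertex $x$ has exactly one entering and one leaving selected arc if $[x',x'']\in X$, and none otherwise. Since $H$ is acyclic, the selected arcs split into paths whose interior vertices are good and whose ends are sources, sinks or bad vertices. The paths with two good ends form a linkage $\mathcal P$, and there are at most $3\mu$ other paths.

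For each $i=0,\ldots,r$, an edge of $M\cap F_i$ corresponds to a vertex or arc of $\mathcal P$, to a vertex or arc of one of the other paths, or to a bad vertex. The last two cases cover at most $3\ell\mu+\mu\le4\ell\mu$ edges.

Apply this to each matching $E_0\cup E_s$. By (3), the value of the solution exceeds the gain of the resulting linkages by at most $(r-1)\sum_s4\ell\mu_s+\sum_s4\ell\mu_s$. □

**Proposition 6** *Fix $r\ge2$ and $\varepsilon>0$. There are an integer $C$ and a polynomial time algorithm mapping $\varphi$ to an instance $I(H)$ and an integer $W$, with $|V(G)|\le CW$, such that:*

*(i) If $\varphi$ is satisfiable, 2-Stage max Assign has a solution of value $(2r-1)W$.*

*(ii) If $\varphi$ is unsatisfiable, every solution of 2-Stage max Mat has value at most $(r+\varepsilon)W+C\sum_s\mu_s$, where $\mu_s$ is the number of vertices left unmatched in scenario $s$.*

PROOF. We choose the constants in the following order. Let $K=L$ be a power of two with $K\ge\max\{2,2r^2/\varepsilon\}$. Take $\gamma$ from Lemma 4, then $m$ from Theorem 2, and then a gadget of length $K$ and width $m$ from Lemma 3. This gadget does not depend on $\varphi$, so the reduction is deterministic.

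Build the network of Theorem 2 and turn it into a digraph $H$ as follows.

- Replace each unmarked vertex $x$ by $m\,c(x)$ copies. Each copy is both an *entry* and an *exit* of $x$.
- Replace each marked vertex by a copy of the gadget, with layer 0 as entries and layer $K$ as exits.
- For each arc from $x$ to $y$, join every exit of $x$ to every entry of $y$.

The sources are the $m\nu$ copies of inputs, and the sinks are the $m\nu$ copies of outputs. Put $W=KLm\nu$. By Theorem 2(i), the digraph $H$ has size $O(W)$ and $\ell$ is bounded. So we can choose a constant $C\ge4r\ell$ with $|V(G)|\le CW$.

Suppose that $\varphi$ is satisfiable. View the flow of Theorem 2(ii) as a multiset of $m\nu$ routes. Exactly $L\nu$ marked vertices are used, each by $m$ routes. Fix $s$. At each unmarked vertex, give distinct copies to the routes through it. At each used marked vertex, give them the $m$ paths of color $s$. This yields a full linkage $\mathcal P_s$. Each used gadget has gain $(2r-1)Km$, and Lemma 5(i) gives (i).

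Suppose that $\varphi$ is unsatisfiable, and let $\mathcal P_1,\ldots,\mathcal P_r$ be any linkages. Let $t_s(x)$ be the number of paths of $\mathcal P_s$ through the gadget of a marked vertex $x$. Projecting each path of $\mathcal P_s$ to a route of weight $1/m$ gives a flow in which $x$ has load $t_s(x)/m$. Theorem 2 therefore gives

$$\sum_xt_s(x)\le Lm\nu,\qquad\sum_{x:\,t_s(x)\ge\gamma m}t_s(x)\le2m\nu.$$

Summing (2) over all gadgets, and using $K=L$, we find that the gain is at most

$$r(K+2)Lm\nu+2r(r-1)Km\nu=\Big(r+\frac{2r^2}K\Big)W\le(r+\varepsilon)W.$$

Lemma 5(ii) now gives (ii). □

### 4.3 The case of the assignment problem

**Theorem 7** *For every fixed $r\ge2$ and $\varepsilon>0$, it is **NP**-hard to approximate 2-Stage max Assign with $r$ scenarios within $\frac r{2r-1}+\varepsilon$. This holds even in bipartite graphs of maximum degree 3, with equiprobable scenarios and weights in $\{0,1\}$.*

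PROOF. Suppose that an algorithm achieves this ratio. Given $\varphi$, build the instance of Proposition 6. If $G$ has no perfect matching, then $\varphi$ is unsatisfiable. Otherwise, apply Claim 3, which is possible since $F_0,\ldots,F_r$ are disjoint, and run the algorithm.

If $\varphi$ is satisfiable, the value returned is at least $(r+(2r-1)\varepsilon)W>(r+\varepsilon)W$. If not, Proposition 6(ii) with all $\mu_s=0$ shows that it is at most $(r+\varepsilon)W$. This decides $\varphi$. □

Together with Claim 1, this determines the threshold.

**Corollary 1** *Unless **P** = **NP**, the best constant approximation ratio for 2-Stage max Assign is $r/(2r-1)$ for each fixed $r$, and $1/2$ when $r$ is part of the input.*

By Claim 2, the degree bound in Theorem 7 cannot be lowered. Moreover, [5, Theorem 7] gives a $3/5$-approximation for 2-Stage max Mat in bipartite graphs of maximum degree 3. For $r\ge4$ we have $r/(2r-1)<3/5$, so requiring perfect matchings makes approximation strictly harder on these graphs, unless **P** = **NP**.

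**Remark 8** *The gap tolerates a small linear number of unmatched vertices. In Proposition 6(ii), if each $\mu_s$ is at most $\varepsilon|V(G)|/(rC^2)$, the value is still at most $(r+2\varepsilon)W$.*

### 4.4 The case of the maximum matching problem

**Theorem 9** *For every fixed $r\ge2$, there is a constant $\rho_r<1$ such that approximating 2-Stage max Mat with $r$ scenarios within $\rho_r$ is **NP**-hard. This holds even in bipartite graphs of maximum degree 3, with equiprobable scenarios and bounded integer weights.*

PROOF. Apply Proposition 6 with $\varepsilon=1/2$, and let $n=|V(G)|$. Add $2rC$ to every weight $w_i(e)$, for $i=0,\ldots,r$. The value of a solution increases by

$$\frac1r\sum_{s=1}^r2rC\,\frac{n-\mu_s}2=rCn-C\sum_{s=1}^r\mu_s.$$

The new optimum is thus at least $rCn+(2r-1)W$ if $\varphi$ is satisfiable, and at most $rCn+(r+\frac12)W$ otherwise. The two bounds differ by at least $W/2$, and the larger is at most $(rC^2+2r-1)W$. Their ratio is therefore bounded away from 1. □

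## 5 The linear relaxation

A single gadget shows, with no complexity assumption, that rounding the relaxation of Section 2 cannot improve on Claim 1.

**Proposition 10** *For each $r\ge2$, the infimum of $opt/lp$ over the instances of 2-Stage max Assign with $r$ scenarios and $lp>0$ is $r/(2r-1)$. The same is true in graphs of maximum degree 3.*

PROOF. The lower bound is Claim 1. For the upper bound, take a gadget from Lemma 3 with $m>1/\gamma$. Form $H$ by adding one source, joined to all of layer 0, and one sink, joined from all of layer $K$. A linkage has at most one path. By Lemmas 4 and 5(ii), the instance $I(H)$ has $opt\le r(K+2)$.

Each of the $m$ paths of color $s$ extends to a full linkage $\mathcal P$. Let $z^s$ be the average of the incidence vectors of the $m$ corresponding matchings $M(\mathcal P)$. It equals $1/m$ on each of the $Km$ edges of $F_0$ and on each of the $Km$ edges of $F_s$.

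Set $x=1/m$ on $F_0$ and $x=0$ elsewhere, and let $y^s=z^s-x$. This fractional solution has value $(r-1)K+rK$. Hence $opt/lp\le\frac r{2r-1}\cdot\frac{K+2}K$, and $K$ is arbitrary. □

## 6 Concluding remarks

For two-stage stochastic assignment with nonnegative weights, no polynomial time algorithm has a better constant guarantee than the comparison of two policies proposed in [5], unless **P** = **NP**. This holds for every number of scenarios. It is a worst-case statement, and the degree of the polynomial in our reduction grows very quickly with $r$ and $1/\varepsilon$.

We do not determine the threshold of 2-Stage max Mat, since the constant in Theorem 9 is close to 1. The same question is open for assignment in complete bipartite graphs, where every matching extends to a perfect one. It would also be interesting to know whether $r/(2r-1)$ can be beaten for perfect matchings in planar graphs, or for spanning arborescences, in which a first-stage choice may likewise fail to extend to a full solution.
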